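# Sphere-packing models without spurious local minimizers at positive density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Packing problems are commonly solved by applying a local method to a sum of pairwise penalties, with no guarantee of success. We give penalties for which a guarantee holds at a density independent of the number $q$ of spheres. For equal spheres in a large cube, every second-order stationary point of the periodic electrostatic energy is a packing, at any fixed density below $5/12$ in the plane and below $(2-2/d)2^{-d}$ in dimension $d\ge3$. The same holds for a periodic penalty whose range is $O(\log^{3/2}q)$ mean spacings. For the electrostatic model we also treat arbitrary conflict graphs under a spectral condition, and we prove that the gradient method with small steps succeeds from almost every initial point. For the usual overlap penalty with a fixed number of random conflicts per sphere, all local minimizers are global with high probability, provided that every side of the box of centers is at least one diameter and one side is a large multiple of $\log q$.

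**Keywords:** Sphere packing, local minimizers, second-order stationarity, negative curvature, Coulomb energy, large-scale optimization.

## 1 Introduction

We study the placement of $q$ spheres of unit diameter whose centers $c^1,\dots,c^q$ must belong to

$$B=[0,L_1]\times\dots\times[0,L_d],\qquad d\ge2.$$

A *conflict graph* says which spheres may not overlap, and we write $i\sim j$ for its edges. A *packing* is a configuration such that $\|c^i-c^j\|\ge1$ whenever $i\sim j$. The complete graph gives the classical problem. Its *density* is $\theta=qv_d/(2^dV)$, where $V$ is the volume of $B$ and $v_d$ is the volume of the unit ball.

Birgin and Martínez [3] tested their active-set method GENCAN on the model

$$\text{Minimize } f(c)=\sum_{i=1}^q\sum_{j\in I_i}\max(0,1-\|c^i-c^j\|^2)^2\ \text{ subject to } c\in B^q, \tag{1}$$

where $i\sim j$ means that $j\in I_i$ or $i\in I_j$. They used complete graphs and random sets $I_i$, with up to $10^7$ variables. Although (1) is nonconvex and GENCAN is a local method, every run ended at a global solution. Models of this kind were developed for cylinder packing in [4] and underlie the molecular software Packmol [14]. Physicists use them to study jamming, with complete [15] and random [13] graphs. Electrostatic penalties are used to remove overlaps in circuit placement [12].

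This experience raises a natural question. Can local minimization of pairwise penalties be *guaranteed* to produce a packing, at a density that does not deteriorate as $q$ grows? We know of no result of this type, and the geometric evidence is discouraging. There are arbitrarily sparse configurations of equal disks in which no single disk can move [9]. Mechanically stable packings of unequal spheres with vanishing density are reported in [6].

The closest positive results concern *global* minimizers of Coulomb energies. An argument of Lieb (see [11, 16]) shows that they are packings of density at least $2^{-d}$. See [7] for logarithmic energy on the sphere. That argument moves one particle to a different place, so it does not apply to the points that local methods compute.

In this paper we answer the question affirmatively, using a different pair penalty. Define

$$\kappa_d=2-\frac2d,\qquad \theta_2=\frac5{12},\qquad \theta_d=\kappa_d\,2^{-d}\quad(d\ge3).$$

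We prove that, in large cubes and at any fixed density below $\theta_d$, every second-order stationary point of the periodic electrostatic energy is a packing. Since $\theta_d>2^{-d}$, this improves Lieb's constant even for global minimizers. We then show that long-range forces are unnecessary: the same densities are reached by a penalty that vanishes beyond $O(\log^{3/2}q)$ mean spacings. Lattice packings of these densities are, of course, easy to write down. The content of the theorems is that descent cannot be trapped anywhere else.

The basic idea is a two-particle version of Earnshaw's theorem [8]. The diagonal blocks of the Hessian have known traces, whereas a close pair creates a large off-diagonal block. In a positive semidefinite matrix these two facts are incompatible. The constancy of the Laplacian was used for logarithmic energy on the sphere in [2]. Our other tools are also classical: an addition formula of the kind used for Calogero's particle systems [5], and the stress tensor of vortex theory [17].

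The paper is arranged in the following way. In Section 2 we analyze the original model (1). In Section 3 we introduce the electrostatic model for general conflict graphs. In Section 4 we obtain the density $5/12$. The finite-range penalty is studied in Section 5. Consequences for algorithms are given in Section 6, and Section 7 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The letter $C$ denotes positive constants that depend at most on $d$. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite there.

## 2 The overlap model

We begin with the random problems of [3], which were posed in long and narrow boxes. It turns out that a logarithmic length is enough to eliminate all non-global local minimizers.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let the sets $I_i$ be independent, uniformly distributed $k$-element subsets of $\{1,\dots,q\}\setminus\{i\}$. Suppose that all the sides of $B$ are at least $1$ and that $L_1\ge Ck^{10}\log q$. Then, with probability at least $1-C(k^{10}/q)^{1/9}$, every local minimizer of (1) is a packing.*

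*Proof.* Put $\alpha=(2e)^{-9}(ek)^{-10}$. Any $m$ given pairs are all edges with probability at most $(2k/(q-1))^m$. Let $n\le\alpha q$ and $m=\lfloor10n/9\rfloor+1$. The probability that some $n$ vertices span $m$ edges is at most

$$\Big(\frac{eq}n\Big)^n\Big(\frac{ekn}q\Big)^m\le\Big[\frac12\Big(\frac n{\alpha q}\Big)^{1/9}\Big]^n.$$

Summing over $n$ we see that, except with probability $2(\alpha q)^{-1/9}$,

$$\text{every set of } n\le\alpha q \text{ vertices spans at most } 10n/9 \text{ edges.} \tag{2}$$

Assume (2), and suppose that some local minimizer has a positive value. A *contact* is a conflicting pair at distance at most $1$. Among the local minimizers with that value, choose one with the fewest contacts.

Say that $v\ne0$ is an *escape direction* for $i$ if it is feasible at $c^i$ and $\langle v,c^i-c^j\rangle\ge0$ for every contact $j$ of $i$. A small move along $v$ strictly increases all these distances and creates no contact. If $i$ has a contact, the move either decreases $f$ or gives a local minimizer with the same value and fewer contacts. So, no sphere with a contact has an escape direction.

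Let $H$ be a component of the contact graph that contains an edge, and let $x_i$ be the first coordinate of $c^i$. Testing $\mp e_1$ shows that each $i\in H$ has a neighbor with $x_j<x_i$ if $x_i>0$, and a neighbor with $x_j>x_i$ if $x_i<L_1$. Therefore, $H$ joins the two ends of the box, and its vertices with $0<x_i<L_1$ have degree at least $2$.

Suppose that such a vertex has degree $2$. If it had a second free coordinate, we could choose $v\neq0$ in the plane of the two free coordinates, orthogonal to one contact and with the correct sign for the other. Hence $c^i$ lies on an edge of $B$ parallel to $e_1$. Some neighbor $j$ is off that edge, since otherwise one of $\pm e_2$ is an escape direction. This neighbor is not on a parallel edge either, because those edges are at distance at least $1$ and $x_j\ne x_i$. Consequently, if $1<x_i<L_1-1$, then $j$ has degree at least $3$.

Give each vertex a charge equal to its degree, and let each vertex of degree at least $3$ pass $1/4$ to each neighbor. Every vertex with $1<x_i<L_1-1$ ends with at least $9/4$.

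Let $t_*=1+2\lceil81\log q\rceil$, take an interval $[a-t_*,a+t_*]\subset(1,L_1-1)$, and put $W_t=\{i\in H:|x_i-a|\le t\}$. The set $W_1$ is nonempty. For $t\le t_*-2$, the final charge of $W_t$ comes from $W_{t+1}$, so $W_{t+2}$ spans at least $9|W_t|/8$ edges. If $|W_{t_*}|\le\alpha q$, then (2) gives $|W_{t+2}|\ge(81/80)|W_t|$, and so $|W_{t_*}|\ge q$, a contradiction.

Thus, each of these intervals contains the first coordinates of more than $\alpha q$ centers. For $C$ large there are $\lceil1/\alpha\rceil$ disjoint intervals of this type, which is impossible. $\square$

For general graphs, bounded degree and a large box do not give such a guarantee.

**Theorem 2.2.** *For all integers $m,n\ge2$ there is a conflict graph of maximum degree at most $6$ with the following property. If $t<1$ is sufficiently close to $1$, the box $[0,tm]\times[0,tn\sqrt3]$ admits a packing, but (1) has a local minimizer with a positive value.*

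*Proof.* Let $\bar c$ be the part of the unit triangular lattice that lies in $B_1=[0,m]\times[0,n\sqrt3]$. Its even rows have abscissas $0,\dots,m$, and its odd rows have abscissas $1/2,\dots,m-1/2$. Join the points at distance $1$. This graph is 3-colorable, so a packing is obtained by placing the color classes at three corners.

We claim that $\bar c$ is isolated among the packings in $B_1$. Otherwise, some nonzero displacement $(\xi_i,\eta_i)_{i}$ satisfies the linearized constraints. Along an even row, $\xi$ is nondecreasing, starts nonnegative and ends nonpositive, so it vanishes.

For $p$ in an odd row, each of the numbers $\eta_p\pm\xi_p/\sqrt3$ is then at least the value of $\eta$ at one lower neighbor and at most its value at the opposite upper neighbor. Every point of an even row lies on a chain of such diagonals from the bottom, where $\eta\ge0$, to the top, where $\eta\le0$. Hence the whole displacement vanishes, and the claim follows.

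Take a closed ball about $\bar c$ in $B_1^q$ that contains no other packing. The function $f$ has a positive minimum on its bounding sphere. For $t$ near $1$, the minimum of $f(tc)$ on the ball is therefore attained off that sphere. If this minimum were zero, $c$ would be a packing with all conflicting distances at least $1/t>1$, and so $c\ne\bar c$. This is impossible. $\square$

The proof applies to every continuous nonnegative pair penalty that vanishes exactly at distances $\ge1$. So, a guarantee for all graphs requires a penalty that also acts on pairs that do not overlap.

## 3 The electrostatic model

Identify the opposite faces of $B$ to obtain a torus $\mathbb T$, and let $|x|$ be the distance from $x$ to $0$ in $\mathbb T$. Distances in $\mathbb T$ do not exceed distances in $B$. Therefore, if $|c^i-c^j|\ge1$ for all $i\sim j$, the representatives of the centers in $B$ form a packing. In this way the bounds disappear from the problem.

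Let $h=\min_aL_a$. Let $\Gamma_t(x)=(4\pi t)^{-d/2}e^{-\|x\|^2/4t}$, and let $\Gamma^{\mathbb T}_t$ be its periodization. The periodic Green function is

$$G(x)=\int_0^\infty\big(\Gamma_t^{\mathbb T}(x)-1/V\big)\,dt.$$

It is even, has mean zero and satisfies $-\Delta G=\delta_0-1/V$. It is real analytic away from $0$ and tends to $+\infty$ at $0$. The corresponding free-space potential $\Phi$ satisfies $\nabla^m\Phi=\int_0^\infty\nabla^m\Gamma_t\,dt$ for $m\ge1$, and

$$\nabla^2\Phi(x)=\frac{d\,ee^T-I}{d\,v_d\|x\|^d},\qquad e=\frac{x}{\|x\|}. \tag{3}$$

**Lemma 3.1.** *If $|x_a|\le L_a/2$ for all $a$, then $\|\nabla^m(G-\Phi)(x)\|\le Ch^{2-d-m}$ for $m=2,3$.*

*Proof.* We use the bound

$$\|\nabla^m\Gamma_t(x)\|\le Ct^{-(d+m)/2}e^{-\|x\|^2/8t} \tag{4}$$

and split the integrals at $t=h^2$. The periodic image of $x$ with index $n\in\mathbb Z^d\setminus\{0\}$ has norm at least $h\|n\|/2$. By (4) and scaling, the images contribute at most $Ch^{2-d-m}$ for $t\le h^2$. The free-space integral over $t\ge h^2$ has the same bound. By Fourier expansion, the periodic integral over $t\ge h^2$ is bounded by

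$$\frac1V\sum_{\xi\ne0}\|\xi\|^{m-2}e^{-h^2\|\xi\|^2}\le Ch^{2-m}\,\Gamma^{\mathbb T}_{h^2/2}(0)\le Ch^{2-d-m},$$

where $\xi$ runs over the frequencies of $\mathbb T$. $\square$

Choose positive weights $u_i$ and a number $\lambda$ such that $\sum_{j\sim i}u_j\le\lambda u_i$ for all $i$. With $u_i=1$, we may take $\lambda$ to be the maximum degree. With a Perron vector on each component, we may take it to be the spectral radius of the graph. The model is

$$\text{Minimize } E(c)=\sum_{i\sim j,\ i<j}u_iu_j\,G(c^i-c^j). \tag{5}$$

Its domain consists of the configurations in which conflicting centers are distinct. Its level sets are compact.

**Theorem 3.1.** *There is $C_0=C_0(d)>0$ with the following property. Suppose that*

$$\varepsilon:=\kappa_d-C_0h^{-d}-\lambda v_d/V>0. \tag{6}$$

*If $c$ is in the domain of $E$ and a conflicting pair satisfies $s=|c^i-c^j|\le1$, there is a direction $p$ that moves only these two spheres, with $\|p^i\|=1/u_i$ and $\|p^j\|=1/u_j$, such that*

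$$p^T\nabla^2E(c)\,p\le-\frac{2\varepsilon}{d\,v_ds^d}.$$

*In particular, every point at which $\nabla^2E$ is positive semidefinite is a packing.*

*Proof.* Represent $c^i-c^j$ by a vector $x$ with $\|x\|=s$. Choose an orthonormal basis $e_1,\dots,e_d$ with $e_1=x/s$, and put $Q=2e_1e_1^T-I$. Define $p_a$ by $p_a^i=e_a/u_i$ and $p_a^j=Qe_a/u_j$, the other blocks being zero.

The block $(i,i)$ of the Hessian has trace $u_i\sum_{l\sim i}u_l/V\le\lambda u_i^2/V$, and similarly for $j$. The block $(i,j)$ is $-u_iu_j\nabla^2G(x)$. Hence

$$\sum_{a=1}^dp_a^T\nabla^2E(c)\,p_a\le\frac{2\lambda}V-2\operatorname{tr}\big(Q\nabla^2G(x)\big). \tag{7}$$

By (3), $\operatorname{tr}(Q\nabla^2\Phi(x))=\kappa_d/(v_ds^d)$. By Lemma 3.1, replacing $\Phi$ by $G$ changes this trace by at most $C_0h^{-d}/v_d$, for a suitable $C_0$. Since $s\le1$, the right-hand side of (7) is at most $-2\varepsilon/(v_ds^d)$. One of the $d$ directions gives the result. $\square$

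**Remark.** No first-order condition was used. For the complete graph, $\lambda=q-1$, and (6) holds at any fixed density below $\kappa_d2^{-d}$ when $h$ is large. In three dimensions this density is $1/6$.

## 4 Cylinder packing

For $d=2$, Theorem 3.1 gives the density $1/4$. When the graph is complete, two nearby circles feel the same field, and the first-order conditions give more. We need a matrix inequality.

**Lemma 4.1.** *Let $A$ be a complex symmetric matrix such that $\operatorname{Re}(v^TAv)\ge-t\|v\|^2$ for all complex vectors $v$. Then $\|A\|\le t$. Moreover, if $i\ne j$ and $a:=-\operatorname{Re}A_{ij}\ge t/2$, then*

$$\operatorname{Re}(A^2)_{ij}\ge4a^2-4at.$$

*Proof.* Multiplying $v$ by a unimodular number gives $|v^TAv|\le t\|v\|^2$, and polarization gives $\|A\|\le t$.

Put $v_\pm=(e_i\pm e_j)/\sqrt2$. Then $\operatorname{Re}(v_+^TAv_+)=\operatorname{Re}(v_-^TAv_-)-2a\le t-2a\le0$, so $\|\operatorname{Re}(Av_+)\|\ge2a-t$. Therefore,

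$$\operatorname{Re}(v_+^TA^2v_+)=2\|\operatorname{Re}(Av_+)\|^2-\|Av_+\|^2\ge2(2a-t)^2-t^2.$$

Also, $\operatorname{Re}(v_-^TA^2v_-)\le t^2$. Half the difference of these two quantities is $\operatorname{Re}(A^2)_{ij}$. $\square$

**Theorem 4.1.** *Let $B$ be a square of side $L\ge10$, let the graph be complete, and let $u_i=1$. Suppose that*

$$\varepsilon:=\frac5{12}-\frac5{L^2}-\theta>0. \tag{8}$$

*At a point of the domain of $E$, let $\gamma$ be the norm of the gradient of $2\pi E$, and let $\nu\ge0$ be the least number such that $\nabla^2(2\pi E)+\nu I$ is positive semidefinite. If two centers are at distance $s\le1$ in $\mathbb T$, then*

$$s\gamma+2s^2\nu\ge8\varepsilon. \tag{9}$$

*In particular, every second-order stationary point of (5) is a packing.*

*Proof.* Write the centers as complex numbers $z_l$, and put $\tau=\pi/L^2$, $g=2\pi G$ and $Z=-2\,\partial g/\partial z$. Let $\zeta$ and $\wp=-\zeta'$ be the Weierstrass functions of the square lattice of periods.

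The function $Z+\tau\bar z$ is meromorphic and odd, has the same principal parts as $\zeta$, and has a periodic derivative. So, it differs from $\zeta$ by a multiple of $z$. This multiple is zero, by the symmetry under quarter turns. Thus, $Z=\zeta-\tau\bar z$, and the second derivative of $g$ in the direction $v$ is $\operatorname{Re}(\wp(z)v^2)+\tau|v|^2$.

Define

$$F_i=\sum_{l\ne i}Z(z_i-z_l),\qquad A_{ii}=\sum_{l\ne i}\wp(z_i-z_l),\qquad A_{il}=-\wp(z_i-z_l)\quad(l\ne i).$$

Then $\gamma^2=\sum_i|F_i|^2$, and the Hessian form of $2\pi E$ is $\operatorname{Re}(v^TAv)+\tau\sum_{i<l}|v_i-v_l|^2$. The last sum is at most $q\|v\|^2$.

Let $w=z_i-z_j$ have modulus $s\le1$, and put

$$t=q\tau s^2\le4\theta\le5/3,\qquad t'=t+\nu s^2.$$

The matrix $w^2A$ satisfies the hypothesis of Lemma 4.1 with the constant $t'$.

We now compute $(A^2)_{ij}$. As functions of $x$,

$$\wp(x)\wp(x-w)=\wp(w)[\wp(x)+\wp(x-w)]-\wp'(w)[Z(x)-Z(x-w)+\tau\bar w]+\Psi, \tag{10}$$

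where $\Psi=\tfrac12\wp''(w)-\wp(w)^2+\wp'(w)\zeta(w)$. In fact, both sides are elliptic, they have the same principal parts at $0$ and $w$, and they have the same constant term at $0$. Put $x=z_i-z_l$ in (10) and sum over $l\ne i,j$. Since

$$(A^2)_{ij}=\sum_{l\ne i,j}\wp(z_i-z_l)\wp(z_j-z_l)-\wp(w)(A_{ii}+A_{jj}),$$

the diagonal entries cancel. With all the functions evaluated at $w$, we get

$$(A^2)_{ij}=-2\wp^2+2\wp'\zeta-q\tau\bar w\,\wp'-\wp'\,(F_i-F_j)+(q-2)\Psi. \tag{11}$$

For the square lattice, $\zeta(w)=1/w-\sum_{m\ge1}\beta_mw^{4m-1}$, where

$$|\beta_m|\le L^{-4m}\sum_{n\in\mathbb Z^2\setminus\{0\}}\|n\|^{-4}\le7L^{-4m}.$$

Hence, each of the numbers $w\zeta$, $w^2\wp$, $-w^3\wp'/2$ and $w^4\wp''/6$ is within $\delta=22/L^4$ of $1$. A product of two of them is within $2.01\delta$ of $1$, and so $|w^4\Psi|\le9.03\delta$. Using $|F_i-F_j|\le\sqrt2\gamma$, we deduce from (11) that

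$$\operatorname{Re}\big(w^4(A^2)_{ij}\big)\le-6+2t+3s\gamma+(16+9.03q)\delta. \tag{12}$$

Let $a=\operatorname{Re}(w^2\wp(w))$, so that $|a-1|\le\delta$. If $t'\le2a$, Lemma 4.1 shows that the left-hand side of (12) is at least $4a^2-4at'\ge4-4t'-8\delta$. Since $q\le0.531L^2$ and $L\ge10$, we have $(24+9.03q)\delta\le120/L^2$. Therefore,

$$10-120/L^2\le6t'+3s\gamma.$$

This inequality also holds if $t'>2a$. Finally, $t'\le4\theta+\nu s^2$, and (9) follows. $\square$

**Remarks.** The eight cylinder-packing problems of [3] satisfy (8). The densest has $q=250$ and $L=24$, so $\theta<0.341$, whereas (8) allows $0.407$.

Inserting circles one at a time has no comparable guarantee. A triangular lattice with spacing slightly smaller than $\sqrt3$ leaves no room for another circle, and its density is about $0.302$.

## 5 A penalty of finite range

Model (1) is suitable for very large problems because only nearby spheres interact. In this section we recover that feature, up to logarithmic factors. The graph is complete and $B$ is a cube. We take the mean spacing as the unit of length, so that $L^d=q$.

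Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Given $K\ge1$, put

$$\mu=\frac1{K\sqrt{\log q}},\qquad R=\frac{20\log q}\mu=20K\log^{3/2}q,$$

$$y(x)=\int_0^\infty e^{-\mu^2t}\,\Gamma_t(x)\,dt,\qquad \psi(\|x\|)=\chi(\|x\|/R)\,y(x).$$

Thus, $y$ is the screened Coulomb potential, and $\psi$ is a nonincreasing penalty that vanishes beyond $R$. The model is

$$\text{Minimize }\sum_{i<j}\psi(|c^i-c^j|). \tag{13}$$

**Theorem 5.1.** *For all $d\ge2$ and $\varepsilon>0$ there are $K$ and $q_0$ such that, if $q\ge q_0$ and $\theta\le\theta_d-\varepsilon$, every second-order stationary point of (13) is a packing.*

The traces of the diagonal blocks are now local densities, instead of constants. The main task is to show that a stable configuration cannot have a crowded region.

*Proof.* Let $c$ be second-order stationary, and let $s$ be the least distance between its centers. A volume comparison gives $s\le C$. We must prove that $v_ds^d/2^d\ge\theta_d-\varepsilon$. We take $q$ large enough that $R\le L/4$. The constants $C$ do not depend on $K$, and $o(1)$ refers to $q\to\infty$, uniformly in $c$.

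*Step 1. Removing the cutoff.* By (4) and the inequality $\mu^2t+\|x\|^2/(16t)\ge\mu\|x\|/2$,

$$\|\nabla^my(x)\|\le C\|x\|^{2-d-m}e^{-\mu\|x\|/2},\qquad1\le m\le4.$$

Integration also gives $y(x)\le Ce^{-\mu\|x\|/2}$ for $\|x\|\ge R/2$. Let $Y>0$ be the periodization of $y$. Then $(-\Delta+\mu^2)Y=\delta_0$ and

$$\|\nabla^mY(x)\|\le C|x|^{2-d-m},\qquad1\le m\le4. \tag{14}$$

The first and second derivatives of $Y-\psi(|\cdot|)$ are bounded by $Cq^{-5}$. Define

$$E_Y=\sum_{i<j}Y(c^i-c^j),\qquad U=\sum_jY(\cdot-c^j),\qquad U_i=U-Y(\cdot-c^i).$$

It follows that

$$\|\nabla U_i(c^i)\|\le Cq^{-4},\qquad\nabla^2E_Y(c)\succeq-Cq^{-4}I. \tag{15}$$

The $i$th diagonal block of this Hessian is $\nabla^2U_i(c^i)$. Its trace is $T_i=\mu^2U_i(c^i)$. Put $M=\max_iT_i$.

*Step 2. The field is bounded.* Let $B_i$ be the open ball of radius $s/4$ about $c^i$, and let $\Omega$ be the complement of these balls in $\mathbb T$. The function $Y$ is subharmonic away from $0$, and its integral is $\mu^{-2}$. The mean-value inequality on the disjoint balls $B_j$ gives

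$$T_i\le Cs^{-d},\qquad\mu^2U\le Cs^{-d}\ \text{ on }\Omega.$$

With (15), this implies that $\|\nabla^2U_i(c^i)\|\le Cs^{-d}$. By (14) and the separation of the centers, $\|\nabla^3U_i\|\le Cs^{-d-1}$ on $\bar B_i$. Taylor's formula and (15) yield $\|\nabla U_i\|\le Cs^{1-d}$ on $\bar B_i$. Hence $\|\nabla U\|\le Cs^{1-d}$ on $\partial\Omega$.

Each partial derivative of $U$ solves $\Delta v=\mu^2v$ in $\Omega$. By the maximum principle,

$$\|\nabla U\|\le Cs^{1-d}\ \text{ on }\Omega. \tag{16}$$

Inside each $B_i$, replace the summand $y(\cdot-c^i)$ of $U$ by its constant value on $\partial B_i$. Call the resulting function $\tilde U$, and put $\rho=\mu^2\tilde U$ and $\rho^*=\max\rho$. Then $0\le\rho\le\mu^2U$, so the mean of $\rho$ is at most $q/V=1$. Moreover,

$$\rho\text{ is Lipschitz with constant }C\mu^2s^{1-d},\qquad M\le\rho^*\le Cs^{-d}. \tag{17}$$

*Step 3. There is no crowded region.* The stress tensor

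$$S=\tfrac12\big(\|\nabla U\|^2+\mu^2U^2\big)I-\nabla U\nabla U^T$$

is divergence-free away from the centers. Its flux through $\partial B_i$ is $\nabla U_i(c^i)$. To see this, shrink the sphere to radius $r\to0$ and write $U=y(\cdot-c^i)+W$. The terms quadratic in $y$ integrate to zero by symmetry, and those quadratic in $W$ vanish in the limit. With $n$ the outer normal, the mixed terms are $\mu^2yWn-(\partial_ny)\nabla W$. Their integral tends to $\nabla W(c^i)$, which equals $\nabla U_i(c^i)$ because $Y-y$ is even.

Let $X$ be a smooth vector field that is constant on each $B_i$. The divergence theorem gives

$$\int_\Omega\operatorname{tr}(S\nabla X)=-\sum_i\langle X(c^i),\nabla U_i(c^i)\rangle.$$

So, by (15) and (16),

$$\Big|\int_{\mathbb T}\rho^2\operatorname{div}X\Big|\le C\mu^2\Big(s^{2-2d}\int_{\mathbb T}\|\nabla X\|+q^{-3}\max\|X\|\Big). \tag{18}$$

Let $\rho(x_0)=\rho^*$. Let $\eta$ be a fixed smooth radial probability density, rescaled so that it is supported in the ball of radius $s$ about $x_0$. Put

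$$X_0=-\nabla G*\eta,\qquad\omega(x)=(|x-x_0|+s)^{-d},\qquad\ell=\log(2+L/s).$$

Then $\operatorname{div}X_0=\eta-1/V$ and $\int\omega\le C\ell$. Lemma 3.1 and the scaling of $\nabla^2(\Phi*\eta)$ give $\|\nabla X_0\|\le C\omega$. Since $X_0(x_0)=0$, we also have $\|X_0\|\le Cs^{1-d}$. The field

$$X(x)=X_0(x)+\sum_i\chi(2|x-c^i|/s)\,\big(X_0(c^i)-X_0(x)\big)$$

is constant on each $B_i$. It satisfies $\|X\|\le Cs^{1-d}$, $\|\nabla X\|\le C\omega$ and $\|X-X_0\|\le Cs\omega$.

We apply (18) to $X$. For $X_0-X$, we integrate by parts and use (17). Together, these estimates give

$$\int_{\mathbb T}\rho^2\operatorname{div}X_0\le C\mu^2s^{2-2d}\ell.$$

On the other hand, (17) gives $\int\rho^2\eta\ge(\rho^*)^2-C\mu^2s^{2-2d}$, and the mean of $\rho^2$ is at most $\rho^*$. Multiplying by $s^{2d}$, we obtain

$$\rho^*s^d\,(\rho^*s^d-s^d)\le C\mu^2s^2\ell\le C\mu^2\log q=C/K^2.$$

Therefore,

$$Ms^d\le s^d+C/K. \tag{19}$$

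*Step 4. The closest pair.* Let $|c^i-c^j|=s$ and fix $N\ge2$. Since $\mu s\to0$, scaling the integral that defines $y$ shows that

$$s^{d-2+m}\,\nabla^m(Y-\Phi)(x)=o(1)\quad\text{for }s\le\|x\|\le2Ns,\ m=1,2. \tag{20}$$

Repeat the calculation (7) for $E_Y$. By (15) and (20), $\kappa_d/v_d\le Ms^d+o(1)$. With (19), this gives

$$v_ds^d\ge\kappa_d-C/K-o(1).$$

Choosing first $K$ and then $q_0$ proves the theorem for $d\ge3$.

*Step 5. The plane.* Let $d=2$, and use complex coordinates. Put

$$g=2\pi Y,\qquad Z=-2\frac{\partial g}{\partial z},\qquad P=2\frac{\partial^2g}{\partial z^2},\qquad b=\tfrac12\Delta g=\pi\mu^2Y.$$

Define $F$ and $A$ as in Section 4, with $P$ in place of $\wp$. Let $w=z_i-z_j$ and $t=\pi Ms^2\le C$. Let $J$ be the set of indices $l$ such that $|z_l-z_i|\le Ns$, and let $A_J$ be the corresponding principal submatrix. Note that $|J|\le CN^2$. The scaling used in (20) also gives $s^2b(x)=o(1)$ for $|x|\ge s$.

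For vectors supported in $J$, the Hessian form of $2\pi E_Y$ is

$$\operatorname{Re}(v^TA_Jv)+\sum_{l\in J}\pi T_l|v_l|^2-\sum_{l,l'\in J,\ l\ne l'}b(z_l-z_{l'})\,\bar v_lv_{l'}.$$

By (15), $w^2A_J$ satisfies the hypothesis of Lemma 4.1 with the constant $t+o(1)$. Its $(i,j)$ entry is $-1+o(1)$. So, its norm is bounded, and either $t\ge2-o(1)$ or

$$\operatorname{Re}\big(w^4(A_J^2)_{ij}\big)\ge4-4t-o(1). \tag{21}$$

Define

$$r(x)=w^2[P(x)+P(x-w)]+2w[Z(x)-Z(x-w)]+s^2[b(x)+b(x-w)].$$

The derivative of $Z$ along $w$ is $-(Pw+b\bar w)$. Thus, $r(x)$ is $2w$ times the error of a trapezoidal rule, and (14) gives $|r(x)|\le Cs^4|x|^{-4}$ for $|x|\ge2s$. By the separation of the centers, $\sum_{l\notin J}|r(z_i-z_l)|\le CN^{-2}$.

For $l\in J\setminus\{i,j\}$ and $x=z_i-z_l$, (20) gives

$$r(x)=w^2\Big(\frac1x-\frac1{x-w}\Big)^2+o(1)=w^4P(x)P(x-w)+o(1).$$

Direct summation, using $F_i,F_j=o(1)$, gives

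$$\sum_{l\ne i,j}r(z_i-z_l)=w^2(A_{ii}+A_{jj})-6+\pi s^2(T_i+T_j)+o(1).$$

Combining the last three estimates, we get

$$\operatorname{Re}\big(w^4(A_J^2)_{ij}\big)\le-6+2t+CN^{-2}+o(1).$$

In view of (21), in both cases $t\ge5/3-CN^{-2}-o(1)$. By (19),

$$\pi s^2\ge5/3-C/K-CN^{-2}-o(1).$$

Choosing first $K$ and $N$, and then $q_0$, completes the proof. $\square$

## 6 Convergence of local methods

In this section we return to model (5) and to spheres of unit diameter. Although the theorems above involve the Hessian, an algorithm does not need to compute it.

**Theorem 6.1.** *Assume the hypotheses of Theorem 3.1 or of Theorem 4.1. For each $\bar E$ there is $t_0>0$ with the following property. If $0<t<t_0$, then, for almost every $c_0$ with $E(c_0)<\bar E$, the iterates $c_{n+1}=c_n-t\nabla E(c_n)$ are packings for all sufficiently large $n$.*

*Proof.* The open set $\{E<\bar E\}$ has compact closure in the domain of $E$. For small $t$, the iteration maps this set into itself, has a nonsingular Jacobian, and decreases $E$ by at least $(t/2)\|\nabla E\|^2$.

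A gradient sequence with this descent property converges if the function is analytic near one of its accumulation points [1]. So, $c_n$ converges to a stationary point.

For a $C^1$ self-map of a manifold with nonsingular Jacobian, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set [10]. Hence, for almost every $c_0$, the limit is second-order stationary. By Theorem 3.1 or 4.1, all its conflicting distances are strictly greater than $1$, and the same holds for the iterates near it. $\square$

With second derivatives, no initial point in the domain needs to be excluded. Let $u_i=1$, let $D\geq 1$ be the maximum degree, and let $\varepsilon$ be given by (6) or (8).

**Algorithm 6.1: Packing by local descent**

A point $c_0$ in the domain of $E$ and $\alpha_0>0$ are given. Set $\alpha=\alpha_0\varepsilon/D$ and $n\leftarrow0$.

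**Step 1.** Compute the least periodic distance $s$ between conflicting centers of $c_n$. If $s\ge1$, reduce the centers to $B$ and stop.

**Step 2.** Let $p_1$ be the unit steepest descent direction, or zero if the gradient vanishes. Let $p_2$ be a unit eigenvector for the least eigenvalue of $\nabla^2E(c_n)$, with $\langle\nabla E(c_n),p_2\rangle\le0$.

**Step 3.** Choose any $c_{n+1}$ such that

$$E(c_{n+1})\le\min\{E(c_n+\alpha sp_1),\,E(c_n+\alpha sp_2)\}.$$

Set $n\leftarrow n+1$ and go to Step 1.

**Remark.** Step 3 admits any additional descent, for example the truncated-Newton steps and extrapolations of [3].

**Theorem 6.2.** *Assume the hypotheses of Theorem 3.1 with $u_i=1$, or those of Theorem 4.1. For a suitable $\alpha_0=\alpha_0(d)$, Algorithm 6.1 stops with a packing after at most $CD^2\varepsilon^{-3}(E(c_0)-\min E)$ iterations.*

*Proof.* Let $\|p\|=1$ and $0\le t\le s/4$. All the conflicting distances at $c_n+tp$ are at least $s/2$. The hypotheses bound $h$ away from zero, and $s<1$. So, by Lemma 3.1, for $m=2,3$,

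$$\Big|\frac{d^m}{dt^m}E(c_n+tp)\Big|\le Cs^{2-d-m}\sum_{i\sim j}\|p^i-p^j\|^m\le CDs^{2-d-m}.$$

By Theorem 3.1 or 4.1, there is $\sigma=\sigma(d)>0$ such that either $\|\nabla E(c_n)\|\ge\sigma\varepsilon s^{1-d}$, or the least eigenvalue of the Hessian is at most $-\sigma\varepsilon s^{-d}$. By Taylor's formula, the decrease in these two cases is at least

$$s^{2-d}(\sigma\varepsilon\alpha-CD\alpha^2)\qquad\text{and}\qquad s^{2-d}(\sigma\varepsilon\alpha^2/2-CD\alpha^3),$$

respectively. Since $s^{2-d}\ge1$ and $\varepsilon\le2$, a small $\alpha_0$ makes both quantities at least $\varepsilon^3/(CD^2)$. $\square$

In a cube, $G$ has mean zero and, by scaling, is bounded below by $-CL^{2-d}$. So, from a uniformly random initial point, the expected number of iterations is $O(qD^3\varepsilon^{-3})$.

## 7 Final remarks

The behavior observed in [3] can be turned into a guarantee by changing the pair penalty. Below the stated densities, models (5) and (13) have no stable configuration with an overlap, however many spheres there are.

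We have not proved a positive-density theorem for the penalty (1) itself. Theorem 2.2 rules out such a theorem for all graphs and all local minimizers, and the constant of Theorem 2.1 is too large to cover the instances of [3]. Whether descent on (1) succeeds from a *random* initial point, at a fixed density and as $q\to\infty$, is left open.

We do not claim that the densities $\theta_d$ are optimal, and we do not know whether the range in Theorem 5.1 can be made independent of $q$. The first-order conditions improved the planar density by the factor $5/3$. A three-dimensional substitute for identity (10), and an extension to rigid molecules, would be of direct interest for the applications in [14].
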